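# Controllability of the wave equation by the least number of static multiplicative controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear undamped wave equation with Dirichlet conditions on a smooth bounded domain of any dimension. It is controlled by a potential that is piecewise constant in time and supported in an arbitrary relatively compact open subset. For every nonzero initial state, we determine the least number of successive static potentials that gives approximate controllability in the energy space, the durations being free. Without a bound on the amplitude, this number is two. With a bound, it is three above the buckling threshold. At the threshold it is three or four, according to a linear condition on the initial velocity. Below the threshold no fixed number suffices.

**Keywords**: Multiplicative control, wave equation, approximate controllability, static controls, number of switchings.

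## I. Introduction

This paper deals with the bilinear system

$$
\begin{cases}
w_{tt}=\Delta w+v(x,t)\,w, & \text{in } \Omega\times(0,T),\\
w=0, & \text{on } \partial\Omega\times(0,T),\\
(w,w_t)(0)=y_0=(w_1,w_2)\in H:=H_0^1(\Omega)\times L^2(\Omega).
\end{cases}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is open, bounded, connected and smooth. The real control $v$ vanishes outside a nonempty open set $O$ with $\overline O\subset\Omega$. It is *piecewise static*: it consists of functions $v_1,\dots,v_N\in L^\infty(O)$, applied one after another for durations that we may choose. We ask how many such functions are needed.

Ball, Marsden and Slemrod [1] obtained approximate controllability of a string with $v=v(t)$, from states whose modes are all active. Khapalov [8] reached nonnegative equilibrium-like states of a semilinear string by varying both load and damping (see also [9]). Beauchard [2] proved local exact controllability in one dimension. Pozzoli [12] and Beauchard, Perrin and Pozzoli [3] obtained global approximate controllability on tori for large classes of initial states, often in minimal time. Their potentials act on the whole torus, and they give no bound on the number of switchings.

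Our question comes from Ouzahra [11], who treats a semilinear equation with controls acting on all of $\Omega$. He shows that one static control can change the velocity while keeping the displacement [11, Theorem 1]. He then proposes to reach a full state $(\theta_1,\theta_2)$ with two static controls [11, Theorem 3]. That statement does not answer our question. It requires damping, and its sign condition $(\mathcal P_3)$, tested on $\theta_1$ itself, forces $\nabla\theta_1=0$.

For $0<m\le\infty$, let $N(y_0,m)$ be the least $N$ such that the states reached from $y_0$ by $N$ static controls with $\|v_i\|_\infty\le m$ are dense in $H$. The value $m=\infty$ means that no bound is prescribed. Define the buckling threshold

$$
m_*=\min\Big\{\int_\Omega|\nabla u|^2:\ u\in H_0^1(\Omega),\ \int_O u^2=1\Big\},
$$

and let $\phi_*$ be the positive minimizer, rescaled to have norm one in $L^2(\Omega)$. We prove that, for every $y_0\neq0$,

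$$
N(y_0,m)=
\begin{cases}
2, & m=\infty,\\
3, & m_*<m<\infty,\\
3, & m=m_*\ \text{ and } \int_\Omega w_2\phi_*\ne0,\\
4, & m=m_*\ \text{ and } \int_\Omega w_2\phi_*=0,\\
\infty, & m<m_*.
\end{cases}\tag{2}
$$

In particular, a single switch inside an arbitrarily small ball steers any nonzero state close to any target, with no geometric control condition. To our knowledge, even the finiteness of $N(y_0,\infty)$ for localized controls is new. We do not estimate the control time, and we do not treat damping or nonlinear terms.

The idea is to store a very large displacement in a mode of frequency zero. A tiny change of that mode then adds to the other modes an arbitrary displacement supported in $O$. Resonant cavities placed in $O$ transfer it to the rest of $\Omega$.

Section II proves the upper bounds in (2). Section III proves the lower bounds and ends with an example.

## II. Approximate controllability

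### i. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the product and norm of $L^2(\Omega)$, and $\|y\|^2=\|\nabla y_1\|_2^2+\|y_2\|_2^2$ for $y\in H$. Functions on subsets of $\Omega$ are extended by zero.

Put $X=L^\infty(O)$. For $V=-v\in X$, let $L_V=-\Delta+V$ with Dirichlet conditions, and let $S_V(t)$ be the associated wave group on $H$. The eigenvalues of $L_V$ are $\lambda_0(V)<\lambda_1(V)\le\cdots$, with orthonormal eigenfunctions $\phi_k(V)$ and $\phi_0(V)>0$.

Let $\mathcal R_N^m(y)$ be the closure in $H$ of

$$
\{S_{V_N}(T_N)\cdots S_{V_1}(T_1)y:\ V_i\in X,\ \|V_i\|_\infty\le m,\ T_i\ge0\}.
$$

Since each $S_V(T)$ is bounded,

$$
y'\in\mathcal R_N^m(y)\ \Longrightarrow\ \mathcal R_{N'}^m(y')\subset\mathcal R_{N+N'}^m(y).\tag{3}
$$

Besides analytic perturbation theory [7], we use two standard facts.

**(UC)** If $q$ is bounded, a nontrivial solution of $-\Delta u+qu=0$ in a connected open set vanishes only on a null set (see [6]).

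**(E)** Let $c>0$. The spectral projection of $L_V$ onto $(c,\infty)$ is bounded on $H$. On its range, the conserved energy $\langle L_Vy_1,y_1\rangle+\|y_2\|_2^2$ is equivalent to $\|y\|^2$. The constants depend only on $\Omega$, $c$ and a bound for $\|V\|_\infty$.

The function $s\mapsto\lambda_0(V+s\mathbf 1_O)$ has positive derivative and takes both signs. Hence

$$
\Gamma=\{V\in X:\ \lambda_0(V)=0\}
$$

is an analytic graph over a closed hyperplane of $X$. It is closed and connected, and it contains $V_*=-m_*\mathbf 1_O$, whose ground state is $\phi_*$.

The first lemma is a classical penalization result (compare [10, Lemma 3.3]).

**Lemma 1.** *Let $G\subset G'\subset\Omega$ be smooth open sets, and let $V_K\to V$ in $X$ as $K\to\infty$. For large $c$, the inverse of the Dirichlet operator $-\Delta+V_K+K\mathbf 1_{G'\setminus G}+c$ on $G'$ converges in $\mathcal L(L^2,H_0^1)$ to the inverse of $-\Delta+V+c$ on $G$.*

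*Consequently the eigenvalues converge. The spectral projections onto bounded intervals whose endpoints are not limit eigenvalues converge in $\mathcal L(L^2,H_0^1)$.*

**Proof.** Let $F_K\rightharpoonup F$ in $L^2$, and let $u_K$, $u$ be the corresponding solutions. Then

$$
\|\nabla u_K\|_2^2+\int(V_K+c)u_K^2+K\int_{G'\setminus G}u_K^2=\langle F_K,u_K\rangle .
$$

So $(u_K)$ is bounded in $H_0^1$. Its weak limits vanish off $G$, hence lie in $H_0^1(G)$, and they solve the limit equation. Thus $u_K\rightharpoonup u$. The identity also gives $\limsup\|\nabla u_K\|_2\le\|\nabla u\|_2$, so the convergence is strong. As the limit inverse is compact from $L^2$ to $H_0^1$, convergence in norm follows. ∎

We call $G'\setminus G$ a *wall* of height $K$. If $D$ is a ball with first Dirichlet eigenpair $(\nu_D,f_D)$, a *cavity of level $\mu$* is $D$ with the constant potential $\mu-\nu_D$. Its first eigenpair is $(\mu,f_D)$, and its other eigenvalues tend to $+\infty$ as $D$ shrinks. Prescribing spectra by weakly coupled pieces goes back to Colin de Verdière [5].

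Call $V$ *nonresonant* if the numbers $\lambda_k(V)$ are algebraically independent over $\mathbb Q$, where $\lambda_0$ is omitted if $V\in\Gamma$. The spectrum is then simple, and the square roots of the positive eigenvalues are rationally independent. The next proof adapts the arguments of Teytel [13] and Mason and Sigalotti [10] to localized potentials and to $\Gamma$.

**Lemma 2.** *Nonresonant potentials are residual in $X$, and also in $\Gamma$.*

**Proof.** Let $(\mathcal M,k_0)$ be $(X,0)$ or $(\Gamma,1)$.

**Step 1.** Suppose that $V_0\in\mathcal M$ has a multiple eigenvalue $\lambda$, with orthonormal eigenfunctions $\psi_1,\psi_2$. For $V$ near $V_0$, project them onto the spectral subspace of the eigenvalues near $\lambda$, and orthonormalize to get $\psi_i(V)$. Put $a_{ij}=\langle L_V\psi_i(V),\psi_j(V)\rangle$. The analytic map $\Phi=(a_{11}-a_{22},a_{12})$ vanishes wherever $\lambda$ does not split, and

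$$
d\Phi(V_0)p=\Big(\int p(\psi_1^2-\psi_2^2),\ \int p\,\psi_1\psi_2\Big).
$$

We claim that $\Phi|_{\mathcal M}$ is a submersion at $V_0$. Otherwise, after rotating $(\psi_1,\psi_2)$, we have $\psi_1\psi_2=c\,\phi_0^2$ on $O$, with $c=0$ if $\mathcal M=X$. By (UC), $c\neq0$, so $\mathcal M=\Gamma$ and $\lambda>0$.

The functions $u_i=\psi_i/\phi_0$ belong to $W^{2,p}_{\rm loc}$ for all finite $p$. They satisfy $\mathcal Du_i=-\lambda u_i$, where $\mathcal D=\Delta+2\nabla\log\phi_0\cdot\nabla$. Since $u_1u_2=c$ on $O$,

$$
0=\mathcal D(u_1u_2)=-2c\big(\lambda+|\nabla u_1|^2/u_1^2\big)\quad\text{a.e. in }O,
$$

which is absurd.

**Step 2.** Let $\mathcal U\subset\mathcal M$ be a connected open set on which $\lambda_M<\lambda_{M+1}$. Let $\mathcal U_j$ be the open subset where $\lambda_0,\dots,\lambda_M$ take at least $j$ distinct values.

For $j\le M$, the set $\mathcal U_j\setminus\mathcal U_{j+1}$ is closed in $\mathcal U_j$. By Step 1, it is locally contained in a submanifold of codimension two. Removing such a set preserves connectedness and density. Hence $\mathcal U_{M+1}$ is connected and dense in $\mathcal U=\mathcal U_1$, and $\lambda_0,\dots,\lambda_M$ are analytic on it.

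Let $P\ne0$ be a rational polynomial, and put $F=P(\lambda_{k_0},\dots,\lambda_l)$, a continuous function on $\mathcal M$. Every point has a neighbourhood $\mathcal U$ as above with $M\ge l$. If $F$ vanishes on a nonempty open part of $\mathcal U$, it vanishes on $\mathcal U$. So the interior of $\{F=0\}$ is either empty or all of $\mathcal M$.

**Step 3.** Suppose that $F\equiv0$. Take $0<\mu_1<\dots<\mu_l<\lambda_0(0)$ and $\mu_0<\mu_1$. Inside a ball $B\Subset O$, place small disjoint cavities of levels $\mu_0,\dots,\mu_l$, and make the rest of $B$ a wall of height $K$. By Lemma 1, $\lambda_k\to\mu_k$ for $k\le l$.

If $\mathcal M=\Gamma$, use the intermediate value theorem to choose $\mu_0=\mu_0(K)\to0$ with $\lambda_0=0$. In both cases $P(\mu_{k_0},\dots,\mu_l)=0$ on an open set, a contradiction. Baire's theorem completes the proof. ∎

**Lemma 3.** *(i) Let $0\neq F\in L^2(\Omega)$. For $V$ in a residual subset of $X$, the spectrum is simple and $\langle F,\phi_k(V)\rangle\ne0$ for all $k$.*

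*(ii) Let $0\ne y\in H$. For $V$ in a dense subset of $\{\lambda_0<0\}$, we have $\langle\kappa y_1+y_2,\phi_0(V)\rangle\neq0$, where $\kappa=\sqrt{-\lambda_0(V)}$.*

**Proof.** Put $F_\lambda=F$ in case (i) and $F_\lambda=\sqrt{-\lambda}\,y_1+y_2$ in case (ii). By Lemma 2 and Baire's theorem, it suffices to exclude that $\langle F_{\lambda(V)},\phi(V)\rangle=0$ on an open set where $(\lambda(V),\phi(V))$ is a simple eigenpair.

Assume that this happens. For $V$ in that set, we can solve $(L_V-\lambda)u=F_\lambda$. Differentiate in a direction $p\in X$ with $\int p\phi^2=0$. Then $\lambda'=0$ and $(L_V-\lambda)\phi'=-p\phi$, so

$$
0=\langle F_\lambda,\phi'\rangle=-\int p\,u\phi .
$$

Hence $u\phi=c\phi^2$ on $O$. Replacing $u$ by $u-c\phi$ and using (UC), we get $u=0$ on $O$. Then $Vu=0$, and therefore

$$
\mathbf 1_O(-\Delta-\lambda)^{-1}F_\lambda=0 .
$$

This holds on an interval of values of $\lambda$, because $\lambda(V+s\mathbf 1_O)$ increases strictly with $s$.

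Continue this identity meromorphically, in $\lambda$ for (i) and in $\kappa$ for (ii), and take residues. For each eigenvalue $\Lambda^2$ of $-\Delta$, with eigenprojection $\Pi$, we obtain $\mathbf 1_O\Pi F=0$, respectively $\mathbf 1_O\Pi(i\Lambda y_1+y_2)=0$. By (UC), $F=0$, respectively $y=0$. ∎

### ii. Partial approximate controllability results

Fix an eigenbasis of $L_V$. When $\lambda_k=\omega_k^2$ with $\omega_k>0$, put

$$
z_k(y)=\omega_k\langle y_1,\phi_k\rangle+i\langle y_2,\phi_k\rangle .\tag{4}
$$

The group $S_V(t)$ multiplies $z_k$ by $e^{-i\omega_kt}$. A *rotation* for $V$ is an operator that multiplies each $z_k$ by a number of modulus one and fixes the modes with $\lambda_k\le0$. Rotations are bounded, by (E).

As in bilinear quantum control [4], Kronecker's theorem gives

$$
Uy\in\overline{\{S_V(t)y:\ t\ge0\}}\tag{5}
$$

for every rotation $U$, provided that $V$ is nonresonant and $y$ has no component on a mode with $\lambda_k\le0$.

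For $V\in\Gamma$, let $Q$ remove the $\phi_0$-component of both entries of a state. We write

$$
y=[\alpha,\beta,Z]\quad\text{for}\quad y=(\alpha\phi_0,\beta\phi_0)+Z,\qquad Z=Qy .
$$

We shall need the following continuity property.

**(C)** Let $V_j\to V\in\Gamma$, with $\phi_k(V_j)\to\phi_k$ in $H_0^1$ for every $k$. Let $Q_j$ remove the $\phi_0(V_j)$-component. If $U_j$ and $U$ are rotations for $V_j$ and $V$ whose multipliers converge for each $k\ge1$, then $U_jQ_j\to UQ$ strongly.

Indeed, these operators are uniformly bounded by (E), since $\lambda_1(V_j)\to\lambda_1(V)>0$, and they converge on each $(\phi_k,0)$ and $(0,\phi_k)$.

We work in one of two situations.

**(a)** $V\in\Gamma$ is nonresonant and $\|V\|_\infty<m$.

**(b)** $V=V_*$ and $m=m_*$.

In both, Lemma 2 gives nonresonant potentials $V_j\to V$ with $\|V_j\|_\infty<m$ and $\lambda_0(V_j)>0$. Along a subsequence, their eigenbases converge in $H_0^1$ to an eigenbasis of $L_V$. Rotations for $V$ refer to this basis. In situation (a) it is unique up to signs.

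**Lemma 4.** *Let $y=[\alpha,\beta,Z]\ne0$, and let $U$ be a rotation for $V$. Then $[\alpha',\beta,UZ]\in\mathcal R_1^m(y)$ in each of the following cases:*

1. *in (a) or (b), if $\beta\ne0$: for every real $\alpha'$;*
2. *in (a), if $\beta=0$: whenever $|\alpha'|<|\alpha|$;*
3. *in (a), if $\beta=0$ and $R>|\alpha|$: for at least one of $\alpha'=\pm R$.*

**Proof.** **Case 1.** Use the sequence $V_j$ above. The components $(\alpha_j,\beta_j)$ of $y$ on $\phi_0(V_j)$ tend to $(\alpha,\beta)$. For large $j$, a rotation for $V_j$ sends them to $(\alpha',\beta_j')$, where

$$
\beta_j'=\operatorname{sgn}(\beta)\big(\beta_j^2+\lambda_0(V_j)(\alpha_j^2-\alpha'^2)\big)^{1/2}\longrightarrow\beta .
$$

Rotate the other modes by the multipliers of $U$. Then (5) and (C) give the claim.

**Cases 2 and 3.** For any sequence $V_j\to V$, let $\xi_j(t)$ be the $\phi_0(V_j)$-component of the displacement of $S_{V_j}(t)y$. Then

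$$
\ddot\xi_j=-\lambda_0(V_j)\xi_j,\qquad(\xi_j,\dot\xi_j)(0)\to(\alpha,0).
$$

In Case 2, take $\lambda_0(V_j)>0$. Then $\xi_j$ takes both values $\pm\xi_j(0)$, so $\xi_j(t_j)=\alpha'$ for some $t_j>0$ when $j$ is large.

In Case 3, take $V_j$ as in Lemma 3(ii). Then $|\xi_j(t)|\to\infty$ as $t\to+\infty$. Along a subsequence, $\xi_j(t_j)=\alpha'$ for some $t_j>0$ and a fixed $\alpha'\in\{\pm R\}$.

In both cases, conservation of $\dot\xi_j^2+\lambda_0(V_j)\xi_j^2$ gives $\dot\xi_j(t_j)\to0$. Extract a subsequence along which $e^{-i\omega_k(V_j)t_j}$ converges for every $k\geq1$. The spectrum of $L_V$ is simple, so (C) applies, and $S_{V_j}(t_j)y\to[\alpha',0,U'Z]$ for some rotation $U'$. Hence, for every fixed $s\ge0$,

$$
S_{V_j}(t_j+s)y\longrightarrow[\alpha',0,S_V(s)U'Z]\in\mathcal R_1^m(y).
$$

We conclude by applying (5) to $U'Z$. ∎

A large displacement allows an arbitrary change of velocity, even outside $O$. This is a localized counterpart of [11, Theorem 1].

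**Lemma 5.** *Let $m>0$, $0\neq\phi\in H_0^1(\Omega)$, $y\in H$ and $h\in L^2(\Omega)$. The distance from $y+(\alpha\phi,h)$ to $\mathcal R_1^m(y+(\alpha\phi,0))$ tends to $0$ as $|\alpha|\to\infty$.*

**Proof.** By Lemmas 2 and 3, there is a nonresonant $W$ with $\|W\|_\infty<\min(m,m_*)$ such that $c_k=\langle\phi,\phi_k(W)\rangle\ne0$ for all $k$. Note that $\lambda_0(W)>0$.

By density, we may assume that $h=\sum_{k\le M}h_k\phi_k(W)$. The $k$-th coordinate of $y+(\alpha\phi,0)$ is $\alpha\omega_kc_k+O(1)$. Multiplying it by $\exp(ih_k/(\alpha\omega_kc_k))$ adds $ih_k+O(1/|\alpha|)$. Do this for $k\le M$, fix the other modes, and apply (5). ∎

The next lemma describes what one switch can achieve.

**Lemma 6.** *Let $V\in\Gamma$ be nonresonant, $U$ a rotation for $V$, and $g\in H_0^1(O)$. Then $y_0+U(g,0)\in\mathcal R_2^\infty(y_0)$ for every $y_0\ne0$.*

**Proof.** We may assume that $g\in C_c^\infty(O)$. Write $y_0=[\alpha,\beta,Z]$. By Lemma 4, there are states

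$$
y^j=[\alpha_j,\beta,U^{-1}Z]\in\mathcal R_1^\infty(y_0),\qquad|\alpha_j|\to\infty .
$$

For large $j$, the function $\varphi_j=\phi_0-g/\alpha_j$ is positive in $\Omega$. Put

$$
V_j=V+\frac{L_Vg}{\alpha_j\varphi_j}.
$$

Then $V_j\to V$ in $X$ and $L_{V_j}\varphi_j=0$. A positive eigenfunction is a ground state, so $V_j\in\Gamma$ and

$$
\alpha_j\phi_0=\tilde\alpha_j\phi_0(V_j)+g,\qquad\tilde\alpha_j=\alpha_j\|\varphi_j\|_2 .
$$

By Lemma 2, we can replace $V_j$ by a nonresonant element of $\Gamma$ so close to it that $V_j\to V$ still holds and the last identity holds up to $o(1)$ in $H_0^1$. Thus

$$
y^j=(\tilde\alpha_j\phi_0(V_j),0)+Y_j,\qquad Y_j\to Y=(g,\beta\phi_0)+U^{-1}Z .
$$

Relative to $V_j$, the state $y^j$ is $[\tilde\alpha_j+O(1),\beta_j,Q_jY_j]$, with $\beta_j\to\beta$.

Let $U_j$ be the rotation for $V_j$ with the multipliers of $U$, and let $\alpha'=\alpha+\langle g,\phi_0\rangle$. Case 1 or Case 2 of Lemma 4, applied to $V_j$, gives for large $j$

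$$
(\alpha'\phi_0(V_j),\beta_j\phi_0(V_j))+U_jQ_jY_j\in\mathcal R_1^\infty(y^j)\subset\mathcal R_2^\infty(y_0).
$$

By (C), these states tend to $[\alpha',\beta,UQY]=y_0+U(g,0)$. ∎

### iii. Global approximate controllability

We can now show that one switch is enough.

**Theorem 1.** *For every $y_0\neq0$, we have $\mathcal R_2^\infty(y_0)=H$.*

**Proof.** By Lemma 6, it suffices to approximate an arbitrary $u=(u_1,u_2)\in H$ by states $U(g,0)$ as in that lemma. By density, we may assume that $u_2=0$ on a ball $B\Subset O$. Put $G=\Omega\setminus\overline B$.

Choose $V_0\in X$ such that the Dirichlet operator $L=-\Delta+V_0$ on $G$ has positive simple eigenvalues. If $n\ge2$, then $G$ is connected, and we apply Lemma 2 to $G$ and a small ball in $O\cap G$. If $n=1$, we take $V_0=0$ and adjust $B$ so that the two components of $G$ have incommensurable lengths. Let $(\sigma_k,e_k)_{k\ge1}$ be the eigenpairs of $L$, in increasing order.

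**Step 1: preparation of the target.** We claim that $u$ is a limit of states $\tilde u$ with the following property. There are $M$ and $g_0\in H_0^1(O)$ such that

$$
\tilde u_1-g_0,\ \tilde u_2\in\operatorname{span}(e_1,\dots,e_M),\qquad|\langle g_0,e_k\rangle|\le|\langle\tilde u_1,e_k\rangle|\quad(k\le M).\tag{6}
$$

Take $\chi$ vanishing near $\overline B$, with $1-\chi\in C_c^\infty(O)$. Put $b_k=\langle u_1,e_k\rangle$, $\tau_k=(1+t\sigma_k)^{-1}$ and

$$
h_t=(1+tL)^{-1}(u_1|_G)=\sum_k\tau_kb_ke_k .
$$

Then

$$
\chi h_t=(1+tL)^{-1}(\chi u_1)-t(1+tL)^{-1}[\Delta,\chi]h_t .
$$

As $t\to0^+$, the first term tends to $\chi u_1$ in $H_0^1(G)$. Since $\|(1+tL)^{-1}\|_{L^2\to H^1}\le Ct^{-1/2}$, the squared $H^1$ norm of the second is at most

$$
Ct\|h_t\|_{H^1}^2\le C\sum_k t\sigma_k\tau_k^2b_k^2,
$$

which tends to $0$ by dominated convergence.

Given $\epsilon>0$, we can therefore fix $t$, and then $M$, so that

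$$
h=\sum_{k\le M}\tau_kb_ke_k,\qquad r=\chi(u_1-h)\in H_0^1(G),\qquad\tilde u_2=\sum_{k\le M}\langle u_2,e_k\rangle e_k
$$

satisfy $\|r\|_{H^1}<\epsilon$ and $\|u_2-\tilde u_2\|_2<\epsilon$. Put $r_k=\langle r,e_k\rangle$, choose $s_k=\pm1$ with $s_kb_k\ge0$, and define

$$
g_0=(1-\chi)(u_1-h)=u_1-h-r,\qquad\tilde u_1=g_0+h+\sum_{k\le M}(r_k+s_k|r_k|)e_k .
$$

Then $\|\tilde u-u\|\le C\epsilon$, with $C$ independent of $\epsilon$. Moreover,

$$
|\langle g_0,e_k\rangle|=|(1-\tau_k)b_k-r_k|\le|b_k|+|r_k|=|\langle\tilde u_1,e_k\rangle| .
$$

This proves the claim. From now on, $\tilde u$ is fixed.

**Step 2: one cavity for each mode.** Take concentric balls $B=B_0\Supset B_1\Supset\dots\Supset B_M$, and put $G_k=\Omega\setminus\overline{B_k}$. For $1\le k\le M$, choose a ball $D_k\Subset B_{k-1}\setminus\overline{B_k}$. If $n=1$, place it on the side on which $e_k$ is supported. Choose also a ball $D_0\Subset B_M$. We take these balls so small that, as cavities of any level $\mu\ge-1$, their second eigenvalues exceed $\sigma_M+1$.

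Put $f_k=f_{D_k}$. The planes $E_k=\operatorname{span}(e_k,f_k)$, $1\le k\le M$, are mutually orthogonal in $L^2$. Let $\pi_k$ be the projection onto $E_k$. By (6), we can choose $g=g_0+\sum_{k=1}^Mc_kf_k\in H_0^1(O)$ such that

$$
\|\pi_kg\|_2^2=\|\pi_k\tilde u_1\|_2^2+\sigma_k^{-1}\|\pi_k\tilde u_2\|_2^2\qquad(1\le k\le M).
$$

The quadratic form

$$
\psi\mapsto\langle g,\psi\rangle^2-\langle\tilde u_1,\psi\rangle^2-\sigma_k^{-1}\langle\tilde u_2,\psi\rangle^2
$$

then has trace zero on $E_k$. So it vanishes on some orthonormal basis $\psi_k^+,\psi_k^-$ of $E_k$.

This means that the coordinates (4) of $(g,0)$ and of $\tilde u$, formed with the pairs $(\sigma_k,\psi_k^\pm)$, have equal moduli. Also, both entries of $\tilde u-(g,0)$ lie in $\bigoplus E_k$. Hence $\tilde u$ is obtained from $(g,0)$ by rotating these $2M$ coordinates.

For fixed multipliers, the result of this operation depends continuously on the pairs in $(0,\infty)\times H_0^1(\Omega)$. It therefore suffices to find a nonresonant $V\in\Gamma$ having $2M$ eigenpairs arbitrarily close to the $(\sigma_k,\psi_k^\pm)$. After turning each basis slightly, we may assume that $\langle f_k,\psi_k^\pm\rangle\ne0$.

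**Step 3: tuning the cavities.** We prove the following statement by induction on $k=0,\dots,M$.

*There are $V\in X$ for which the Dirichlet operator $-\Delta+V$ on $G_k$ is positive and has simple eigenpairs arbitrarily close to $(\sigma_i,\psi_i^\pm)$ for $i\le k$, and to $(\sigma_i,e_i)$ for $k<i\le M$.*

For $k=0$, take $V_0$. Suppose that $V$ is such a potential on $G_{k-1}$, and let $(\lambda,e)$ be its eigenpair close to $(\sigma_k,e_k)$. Let $\psi^\pm$ be obtained from $\psi_k^\pm$ by replacing $e_k$ with $e$. Choose $\eta>0$ such that $J=[\lambda-2\eta,\lambda+2\eta]$ lies in $(0,\sigma_M+1)$ and contains no other eigenvalue.

Extend the potential to $G_k$ by making $D_k$ a cavity of level $\mu\in[\lambda-\eta,\lambda+\eta]$, and the rest of $G_k\setminus G_{k-1}$ a wall of height $K$. Call the resulting operator $L_{K,\mu}$. By Lemma 1, the following hold as $K\to\infty$, uniformly in $\mu$:

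- $L_{K,\mu}$ is eventually positive;
- the other listed eigenpairs stay simple and converge;
- the spectral projection onto $J$ tends to the projection onto $\operatorname{span}(e,f_k)$.

Apply this spectral projection to $\psi^\pm$ and orthonormalize, obtaining $\psi_{K,\mu}^\pm$. Uniformly in $\mu$,

$$
\langle L_{K,\mu}\psi_{K,\mu}^+,\psi_{K,\mu}^-\rangle\longrightarrow(\mu-\lambda)\langle f_k,\psi^+\rangle\langle f_k,\psi^-\rangle .
$$

The left side is continuous in $\mu$, and the limit changes sign at $\lambda$. So the left side vanishes at some $\mu(K)\to\lambda$. The functions $\hat\psi^\pm=\psi^\pm_{K,\mu(K)}$ are then eigenfunctions. They tend to $\psi^\pm$ in $H_0^1$, and their eigenvalues tend to $\lambda$.

Fix a large $K$. If these two eigenvalues coincide, we split them as follows. Both eigenfunctions live on the component of $G_k$ that contains $D_k$. For $n=1$, this is because the other component has no eigenvalue in $J$.

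A nontrivial combination of $\hat\psi^+\hat\psi^-$ and $(\hat\psi^+)^2-(\hat\psi^-)^2$ is a product of two nonzero eigenfunctions on that component. By (UC), it does not vanish identically on $O$. So there is $p\in X$ with

$$
\int p\,\hat\psi^+\hat\psi^-=0,\qquad\int p\,(\hat\psi^+)^2\ne\int p\,(\hat\psi^-)^2 .
$$

By first-order perturbation theory, adding $sp$ to the potential produces two simple eigenvalues, whose eigenfunctions tend to $\hat\psi^\pm$ as $s\to0$. This completes the induction.

**Step 4: the zero mode.** Extend the potential from $G_M$ to $\Omega$ by making $D_0$ a cavity of level $\mu$, and the rest of $B_M$ a wall of height $K$. The operator on $G_M$ is positive. Hence Lemma 1 and the intermediate value theorem give $\mu(K)\to0$ for which the potential belongs to $\Gamma$.

For large $K$, the $2M$ eigenpairs stay simple and move arbitrarily little. The same is true after a small perturbation within $\Gamma$, which makes the potential nonresonant by Lemma 2. ∎

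Walls and cavities require large amplitudes. At or above the threshold $m_*$, one or two further switches replace them.

**Theorem 2.** *Let $y_0\ne0$.*

*(i) If $m>m_*$, or if $m=m_*$ and $\langle w_2,\phi_*\rangle\neq0$, then $\mathcal R_3^m(y_0)=H$.*

*(ii) In all cases, $\mathcal R_4^{m_*}(y_0)=H$.*

**Proof.** (i) If $m>m_*$, choose a nonresonant $V\in\Gamma$ near $V_*$, so that (a) holds. If $m=m_*$, use (b). Write $y_0=[\alpha,\beta,Z]$, and let the target be $[\alpha^d,\beta^d,Z^d]$. By density, we may assume that $\beta^d\neq0$.

Choose a rotation $U$ that makes every coordinate of $Z^d-Z$ purely imaginary. Then $U(Z^d-Z)=(0,h')$ for some $h'\in L^2(\Omega)$.

By Lemma 4, $\mathcal R_1^m(y_0)$ contains states $[\alpha_j,\beta,UZ]$ with $|\alpha_j|\to\infty$. Apply Lemma 5 with $\phi=\phi_0$ and $h=h'+(\beta^d-\beta)\phi_0$. By (3), $\mathcal R_2^m(y_0)$ contains states

$$
[\alpha_j+o(1),\ \beta^d+o(1),\ UZ^d+o(1)].
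$$

Case 1 of Lemma 4, with the rotation $U^{-1}$, now gives $[\alpha^d,\beta^d+o(1),Z^d+o(1)]\in\mathcal R_3^m(y_0)$.

(ii) Suppose that $\langle w_2,\phi_*\rangle=0$. Take $W$ as in the proof of Lemma 5, with $\phi=\phi_*$. Some coordinate $z_k(y_0)$ relative to $W$ is nonzero. Multiplying it by $e^{i\vartheta}$ changes the product of the velocity with $\phi_*$ by $c_k\operatorname{Im}((e^{i\vartheta}-1)z_k)$, which is nonzero for a suitable $\vartheta$. By (5), $\mathcal R_1^{m_*}(y_0)$ contains a state to which (i) applies. ∎

**Remark 1.** The controls in Theorems 1 and 2 can be taken in $C_c^\infty(O)$. Indeed, each $V\in X$ is an a.e. limit of such functions with the same bound. By Duhamel's formula and Gronwall's inequality, $S_V(T)y$ is continuous under this convergence.

## III. Optimality of the number of controls

### i. Unconstrained amplitudes

A single static control obeys an inequality that depends neither on the potential nor on the time.

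**Theorem 3.** *For every static $v\in L^\infty(\Omega)$ and every $T\ge0$, the solution of (1) satisfies*

$$
\|w(T)-w_t(T)\|_2\le\|w(T)+w_t(T)\|_2+2\big(\|w_1\|_2^2+\|w_2\|_2^2\big)^{1/2}.\tag{7}
$$

*In particular, $\mathcal R_1^\infty(y_0)\ne H$ for every $y_0$.*

**Proof.** Each mode solves $\ddot\xi=-\lambda\xi$. Let $(a,b)$ and $(c,d)$ be the values of $(\xi,\dot\xi)$ at times $0$ and $T$, and suppose that $cd<0$.

If $\lambda\ge0$, the identity $\lambda c^2+d^2=\lambda a^2+b^2$ gives $|c|\le|a|$ or $|d|\le|b|$. If $\lambda<0$, then $\xi\dot\xi$ is nondecreasing, hence negative on $[0,T]$, and so $|c|\le|a|$. In both cases,

$$
|c-d|=|c+d|+2\min(|c|,|d|)\le|c+d|+2(a^2+b^2)^{1/2}.
$$

The resulting bound is obvious when $cd\ge0$. Minkowski's inequality over the modes gives (7). This closed condition excludes the targets $(\theta,-\theta)$ with $\|\theta\|_2$ large. ∎

**Remark 2.** Since (7) holds for potentials on all of $\Omega$, we have $N(y_0,\infty)=2$ for every $y_0\neq0$ and every nonempty open $O\subset\Omega$, including $O=\Omega$.

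### ii. Bounded amplitudes

The assumption $\overline O\subset\Omega$ is used in the next theorem.

**Theorem 4.** *Let $m<\infty$.*

*(i) For every bounded set $\mathcal B\subset H$, the set $\bigcup_{y\in\mathcal B}\mathcal R_2^m(y)$ is not dense in $H$.*

*(ii) If $\langle w_2,\phi_*\rangle=0$, then $\mathcal R_3^{m_*}(y_0)\neq H$.*

*(iii) If $m<m_*$, then $\mathcal R_N^m(y_0)$ is bounded for every $N$.*

**Proof.** (i) Let $e$ be a normalized Dirichlet eigenfunction, $-\Delta e=\Lambda^2e$. We show that, for large $\Lambda$, no trajectory driven by two potentials $V_1,V_2$ bounded by $m$ satisfies

$$
\|y(0)\|\le\Lambda^{-1},\qquad\|y(T_1+T_2)-(0,e)\|\le\Lambda^{-1}.\tag{8}
$$

By linearity, no state reached from the ball of radius $R$ then lies within distance $R$ of $(0,R\Lambda e)$, which proves (i). Assume (8). Below, the constants depend only on $\Omega$, $O$ and $m$.

**Step 1: the state at the switch.** Let $P_i$ be the spectral projection of $L_{V_i}$ onto $(-\infty,1]$. Its rank is bounded in terms of $m$. Let $\Pi$ be the spectral projection of $L_{V_2}$ onto $[\Lambda^2/2,2\Lambda^2]$. Since $\|(L_{V_2}-\Lambda^2)e\|_2\le m$, we have $\|e-\Pi e\|_2\le2m\Lambda^{-2}$. Put

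$$
\zeta=S_{V_2}(-T_2)(0,\Pi e),\qquad\ell=(P_1-P_2)\,y(T_1).
$$

By (8) and (E), $(1-P_1)y(T_1)=O(\Lambda^{-1})$ and $(1-P_2)y(T_1)=\zeta+O(\Lambda^{-1})$ in $H$. Hence

$$
\|\ell-\zeta\|\le C\Lambda^{-1}.\tag{9}
$$

Set $u_1=\Lambda\zeta_1$ and $u_2=\zeta_2$. Then $u_i=F_i(L_{V_2})\Pi e$, where

$$
F_1(\omega^2)=-\Lambda\omega^{-1}\sin\omega T_2,\qquad F_2(\omega^2)=\cos\omega T_2 .
$$

On the spectral interval of $\Pi$, we have $|F_i|\le\sqrt2$ and $F_1^2+F_2^2\ge1/2$. Thus, for large $\Lambda$,

$$
\|u_i\|_2\le C,\qquad\|(\Delta+\Lambda^2)u_i\|_2\le C,\qquad\|u_1\|_2^2+\|u_2\|_2^2\ge\tfrac14 .\tag{10}
$$

It follows that $\|u_i\|_{H^s}\le C\Lambda^s$ for $s=-1,0,1,2$. Together with (9), this gives

$$
\|\ell_1\|_2+\|\ell_2\|_{H^{-1}}\le C\Lambda^{-1}.\tag{11}
$$

**Step 2: smallness near the boundary.** Let $\chi$ be smooth, equal to $0$ near $\overline O$ and to $1$ near $\partial\Omega$. Each $\ell_i$ is a sum of boundedly many eigenfunctions of $L_{V_1}$ and $L_{V_2}$, with eigenvalues in $[-m,1]$. So there is a monic polynomial $q$, of fixed degree $d\geq1$ and with bounded coefficients, such that $q(-\Delta)\ell_i=0$ outside $\overline O$. Moreover, $\chi\ell_i$ lies in the domain of every power of the Dirichlet Laplacian, and

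$$
q(-\Delta)(\chi\ell_i)=[q(-\Delta),\chi]\,\ell_i .
$$

The commutator has order $2d-1$, and its coefficients are compactly supported in $\Omega$. Write $|u|_s=\|(-\Delta)^{s/2}u\|_2$. Moving the lower order terms of $q$ to the right, we get for $s=-1,0$

$$
|\chi\ell_i|_{s+1}=|(-\Delta)^d(\chi\ell_i)|_{s+1-2d}\le C|\ell_i|_s .
$$

By (11) and (9), $\|\chi\zeta\|\le C\Lambda^{-1}$. That is, $\|\chi u_1\|_{H^1}\le C$ and $\|\chi u_2\|_2\le C\Lambda^{-1}$. Interpolating with $\|\chi u_2\|_{H^2}\le C\Lambda^2$, we obtain

$$
\|\chi u_i\|_{H^1}\le C\Lambda^{1/2},\qquad i=1,2.\tag{12}
$$

**Step 3: smallness in the interior.** Take $\rho\in C_c^\infty(\Omega)$ equal to $1$ near the support of $1-\chi$. By (10) and (12), $u=\rho u_i$ satisfies $\|(\Delta+\Lambda^2)u\|_2\le C\Lambda^{1/2}$. Rellich's identity for compactly supported functions reads

$$
\|\nabla u\|_2^2=-\Big\langle(\Delta+\Lambda^2)u,\ x\cdot\nabla u+\frac n2u\Big\rangle .
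$$

Hence $\|\nabla(\rho u_i)\|_2\le C\Lambda^{1/2}$. Since $(1-\rho)u_i=(1-\rho)\chi u_i$, we get $\|\nabla u_i\|_2\le C\Lambda^{1/2}$. Therefore

$$
\Lambda^2\|u_i\|_2^2\le\|\nabla u_i\|_2^2+C\le C\Lambda,
$$

which contradicts the last inequality in (10) for large $\Lambda$.

(ii) By (i), it suffices to show that $\mathcal R_1^{m_*}(y_0)$ is bounded. If $\|V\|_\infty\le m_*$, then $V\ge V_*$. So $\lambda_0(V)\ge0$ and $\lambda_1(V)\ge\lambda_1(V_*)>0$. By (E), the part of the solution on the modes $k\ge1$ is bounded uniformly in $V$ and $t$.

Let $\phi^\perp$ be the component of $\phi_0(V)$ orthogonal to $\phi_*$. Then

$$
\lambda_1(V_*)\|\phi^\perp\|_2^2\le\langle L_{V_*}\phi_0(V),\phi_0(V)\rangle\le\lambda_0(V).
$$

Since $\langle w_2,\phi_*\rangle=0$, we get $|\langle w_2,\phi_0(V)\rangle|\le C\lambda_0(V)^{1/2}\|w_2\|_2$. Hence the ground mode is uniformly bounded too, including when $\lambda_0(V)=0$.

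(iii) If $\|V\|_\infty\le m<m_*$, then

$$
(1-m/m_*)\|\nabla u\|_2^2\le\langle L_Vu,u\rangle\le(1+m/m_*)\|\nabla u\|_2^2 .
$$

By conservation of energy, each static control multiplies $\|y\|^2$ by at most $(m_*+m)/(m_*-m)$. ∎

Theorems 1–4 together prove (2).

### iii. Example

Let $\Omega=(-1,1)$ and $O=(-a,a)$, with $a=\pi/(4+\pi)$. The function $\phi_*$ is a multiple of $\cos\gamma x$ on $O$ and is affine on each side. Matching the derivatives gives $\gamma\tan(\gamma a)=1/(1-a)$, so $\gamma=1+\pi/4$ and

$$
m_*=(1+\pi/4)^2 .
$$

Consider a plucked string ($w_1\neq0$, $w_2=0$) and a struck string ($w_1=0$, $w_2\ge0$, $w_2\ne0$). For approximate controllability, each needs exactly two static loads if the amplitude is free, and exactly three under any finite bound $m>m_*$. Under the bound $m=m_*$, the struck string still needs three, while the plucked string needs four.
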